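\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumption}{Assumption}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A Superpolynomial Lower Bound for the Eigenvector Version of
Stratified MCMC on Grids of Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvector version of the injection measure method, a form of
nonequilibrium umbrella sampling and of exact milestoning, is meant to compute
exponentially small stationary probabilities at moderate cost. We prove that
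its own sampling noise can defeat it. Consider a diffusion in dimension
$d\ge2$ with additive noise of variance $\varepsilon$, whose invariant density
behaves like $e^{-V/\varepsilon}$ near a point where the drift is not parallel
to $\nabla V$. Cover a neighborhood of that point by a grid of symmetric
overlapping strata with spacing $\lambda\varepsilon$, where $\lambda$ is fixed
outside a discrete set. With $M$ walkers per stratum and any fixed damping, the
error in some log-ratio of weights, averaged over $N\ge(\log M)^C$ iterations,
is with high probability at least $1/(\varepsilon(\log M)^C)$. This holds for
small $\varepsilon$ and $C\log(N/\varepsilon)\le M\le\exp(\varepsilon^{-1/C})$,
even from the exact equilibrium. The result follows from a general geometric
criterion for instability on locally homogeneous grids. In contrast, under
uniform bounds on the exit laws, polynomially many walkers control the sampling
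error of the basic version, and that of the eigenvector version on trees of
strata with weak memory.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stratification replaces one rare event by many events of moderate probability.
The state space is divided into strata, each stratum receives the same
computational effort, and the results are combined with weights that solve a
small eigenvector problem. When the target density is known up to a constant,
there is a satisfactory theory of why this works. Dinner, Thiede, Van Koten and
Weare \cite{DTVW} showed that the cost of umbrella sampling on a fine grid of
strata grows only polynomially at low temperature. Lee, Santana-Gijzen and
Weare \cite{LSW} recently proved non-asymptotic polynomial bounds on its
relative error.

For non-reversible dynamics the density is usually unknown, and so is the law
with which trajectories enter each stratum. Nonequilibrium umbrella sampling
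(NEUS) \cite{WBD,DMTVW} and exact milestoning \cite{BE,ABE} find these laws by
iteration. Earle and Mattingly \cite{EM} formulated the iteration as the
\emph{injection measure method}. Its \emph{basic version} moves the weights
forward by one exit in each iteration. Its \emph{eigenvector version} solves
the eigenvector problem in each iteration, a step that can accelerate
convergence greatly \cite{SLWD}. With infinitely many walkers and under mixing
assumptions, Earle and Mattingly proved global convergence of the first version
and local convergence of the second. Earle and Van Koten \cite{EV} obtained
precise local rates for the corresponding deterministic method on finite
spaces, iterative aggregation/disaggregation, for which examples of
non-convergence are also known \cite{MP}.

These results do not say how many walkers are needed, and that number
determines whether stratification saves work. The experiments in \cite{EM} show
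an unexplained threshold in the number of walkers, below which accuracy is much
worse. Instabilities were also reported for early forms of NEUS; see
\cite{DR}. The natural hope is that, as in umbrella sampling, polynomially many
walkers suffice once transitions between neighboring strata have probability of
order one and walkers quickly forget their entry points.

We show that this hope is false for the eigenvector version. Our main example
is the class of diffusions
\begin{equation}\label{eq:sde}
dX_t=f(X_t)\,dt+\sqrt\varepsilon\,dW_t\qquad\text{in }\R^d,\quad d\ge2,
\end{equation}
whose invariant density behaves like $e^{-V/\varepsilon}$ near a point where
$f$ and $\nabla V$ are linearly independent. A reversible diffusion has
$f=-\frac12\nabla V$, so this is a local form of non-reversibility. Near that
point we use a grid of symmetric overlapping strata, such as discs, with
spacing $\lambda\varepsilon$. All local transition probabilities and coupling
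probabilities are then bounded below uniformly in $\varepsilon$. Nevertheless,
for $\lambda$ outside a discrete set, and for $M$ between logarithmic size and
$\exp(\varepsilon^{-1/C})$, the time-averaged error in some log-ratio of
weights is with high probability at least
\[
\frac1{\varepsilon(\log M)^C}.
\]
The true log-ratios in this region are of order at most $1/\varepsilon$. With
polynomially many walkers, the error is therefore within a polylogarithmic
factor of the size of the quantity being computed. We know of no earlier
superpolynomial lower bound for this algorithm with such well-behaved strata.

The cause is geometric. In equilibrium the transition matrix between strata has
exactly the right invariant vector, but it can misjudge the \emph{direction}
from which probability reaches a rare stratum. Theorem~\ref{thm:grid} shows
that on a locally homogeneous grid with bounded exit densities, any such
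discrepancy produces an error of the above kind.

The linear mechanism is related to the poor coarse correction of characteristic
components in multigrid and parallel-in-time methods \cite{DFKM,Rup}. It also
resembles the amplification of noise in convectively unstable flows \cite{Dei}.
Linear instability does not settle the question, since nonlinear terms could
halt the growth while the error is still small. We use two further arguments. A
counting argument, in the spirit of data-rate theorems in control \cite{NE},
shows that fluctuations of size $(\log M)^{-C}$ must recur throughout the grid.
A convexity argument then shows that these fluctuations all bias the weights in
the same direction, so that their effects add up.

Section~\ref{sec:method} describes the algorithm, and
Section~\ref{sec:results} states the assumptions and theorems.
Section~\ref{sec:examples} gives examples and the limits of the results. The
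proofs are in Section~\ref{sec:proofs}.

\section{The Injection Measure Method}\label{sec:method}

\subsection{Intuition Behind the Instability}

This subsection is heuristic. Take a walker that has just entered a rare
stratum in equilibrium, and follow it backward in time. Let $v_n$ be the mean
of its $n$-th most recent step on the grid of strata. The eigenvector step
treats the sequence of strata as a Markov chain, and so acts as though every
$v_n$ were equal to $v_1$. The actual walker remembers its entry point, and
$v_n$ need not be parallel to $v_1$.

Consider an error with small spatial frequency $\theta$. The eigenvector step
divides the resulting flux imbalance by a factor of the form
$i\theta\cdot v_1+O(|\theta|^2)$. The correction then creates new imbalances,
with factors $i\theta\cdot v_n+O(|\theta|^2)$. If $\theta$ is orthogonal to
$v_1$ but not to some $v_n$, the ratio of these factors is of order
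$1/|\theta|$. Long waves are then strongly overcorrected, however small the
angle between the two vectors. Sampling noise supplies such waves in every
iteration.

\subsection{Setting and Notation}

There are $J<\infty$ strata, indexed by $x$. Let $A_x$ be the set of possible
entry points of stratum $x$. As in \cite{EM}, the index is part of the state,
so these sets are disjoint even if the strata overlap. A walker that enters at
$\eta\in A_x$ runs until it leaves the stratum, and is then handed to another
stratum containing its position. The law of its new entry point is the
\emph{exit kernel} $Q(\eta,\cdot)$.

We assume that there is an equilibrium injection measure
$\nu^*=\sum_xa_x^*\nu_x^*$. Here $\nu^*Q=\nu^*$, each $\nu_x^*$ is a
probability measure on $A_x$, and the weights $a^*_x$ are positive and sum to
one. The invariant measure of the dynamics is recovered by combining the
occupation measures of the strata with these weights; see
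\cite[Theorem 3.1]{EM}.

\subsection{Statement of the Algorithm}

Fix a number $M$ of walkers per stratum, a damping parameter $h\in(0,1]$, and
probability measures $\nu^0_x$ on $A_x$. Iteration $n\ge0$ of the eigenvector
version has four steps.
\begin{enumerate}
\item For each $x$, start $M$ independent walkers from $\nu_x^n$, and let
$\hat\xi^n_x$ be the empirical measure of their exits.
\item Set $\xi_x^n=(1-h)\xi_x^{n-1}+h\hat\xi_x^n$, with $\xi^0_x=\hat\xi^0_x$.
\item Set $G^n_{xx'}=\xi_x^n(A_{x'})$, and find a probability vector $z^n$ with
$z^nG^n=z^n$.
\item Set $\nu_x^{n+1}=(z_x^n)^{-1}\sum_{x'}z^n_{x'}\,\xi^n_{x'}|_{A_x}$.
\end{enumerate}
If $z^n$ is not unique, any measurable choice is allowed. If $z^n_x=0$, we keep
$\nu_x^{n+1}=\nu^n_x$. The algorithm of \cite{EM} has $h=1$, and smaller $h$
blends in earlier iterations. The basic version has $h=1$ and replaces steps 3
and 4 by $a^{n+1}=a^nG^n$ and
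$a_x^{n+1}\nu^{n+1}_x=\sum_{x'}a^n_{x'}\xi^n_{x'}|_{A_x}$.

A \emph{window} is a set $I$ of $N$ consecutive iteration numbers. We measure
accuracy by the largest error in a time-averaged free energy difference:
\[
\Err(I)=\max_{x,x'}\ \frac1N\sum_{n\in I}
\Big(\log\frac{z^n_x}{z^n_{x'}}-\log\frac{a^*_x}{a^*_{x'}}\Big).
\]
Expressions of this kind are set to $+\infty$ if one of the weights involved
vanishes.

\section{Main Results}\label{sec:results}

\subsection{Assumptions}

We first describe a translation-invariant model for a grid of strata. Let
$K\subset\{-1,0,1\}^d$ contain the $2d$ unit vectors, let $E$ be a standard
Borel space, and put $\Y=K\times E$. A point $y=(k(y),\eta(y))$ of $\Y$
describes an exit: the walker moves from stratum $x$ to stratum $x+k(y)$, and
enters it at $\eta(y)$. Fix $p>0$ and a probability measure $\rho$ on $\Y$ with
$\rho(\{k\}\times E)\ge p$ for all $k\in K$. An \emph{exit density} is a
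transition density $q(y',y)\in[p,1/p]$ with respect to $\rho$ that depends on
$y'$ only through $\eta(y')$.

A \emph{homogeneous model} consists of an exit density $\bar q$, a vector
$b\in\R^d$ and a probability density $\bar\varphi$ on $\Y$ such that
\begin{equation}\label{eq:equil}
\bar\varphi(y)=\int\bar\varphi(y')\,e^{b\cdot k(y')}\,\bar q(y',y)\,\rho(dy').
\end{equation}
This says that the weights $e^{-b\cdot x}$ and the exit laws $\bar\varphi\rho$
form an equilibrium on $\Z^d$. Integration gives
$\int\bar\varphi e^{b\cdot k}d\rho=1$, and hence $p\le\bar\varphi\le1/p$. The
exits of this equilibrium, read backward in time, form a Markov chain $(Y_n)$
with kernel
\begin{equation}\label{eq:back}
\check P(y,dy')=\frac{\bar\varphi(y')e^{b\cdot k(y')}\bar q(y',y)}
{\bar\varphi(y)}\,\rho(dy').
\end{equation}
Start it with $Y_0\sim\bar\varphi\rho$, and put $k_n=k(Y_n)$ and $v_n=\E k_n$
for $n\ge1$. The density of $\check P$ is bounded above and below. By Doeblin's
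theorem, the chain converges to a unique invariant law, whose density is also
bounded above and below. In particular $v_n$ has a limit $v_\infty$.

Our first assumption says that the mean path by which a walker reaches a
stratum is not a straight line.

\begin{assumption}[C]
Some $v_n$ is not a scalar multiple of $v_1$.
\end{assumption}

This holds whenever $v_\infty$ is not a multiple of $v_1$. It forces $b\ne0$,
because for $b=0$ the chain $(Y_n)$ is stationary.

The next assumption says that the system resembles the model on one box of
strata. Nothing is required of the remaining strata.

\begin{assumption}[H]
Some of the strata are indexed by a box $\Lambda\subset\Z^d$ of side $L$ and by
the sites adjacent to it, and their entry sets are copies of $E$. A stratum
$x\in\Lambda$ can be entered only from the strata $x-k$, $k\in K$. Its exits
are described by an exit density $q_x$ with
\[
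\sup_{y'}\|q_x(y',\cdot)-\bar q(y',\cdot)\|_{L^2(\rho)}\le\delta .
\]
\end{assumption}

For the diffusion \eqref{eq:sde} we make one assumption on the dynamics and one
on the strata.

\begin{assumption}[D1]
The drift $f$ is smooth, and there is an invariant probability density
$\pi_\varepsilon$. There are a point $X_*$ and a $C^2$ function $V$ such that
$|\log\pi_\varepsilon+V/\varepsilon|\le\varepsilon^{-1/2}$ on a fixed
neighborhood of $X_*$ for small $\varepsilon$. At $X_*$, the vectors $f$ and
$\nabla V$ are linearly independent and satisfy the Hamilton--Jacobi equation
$f\cdot\nabla V+\frac12|\nabla V|^2=0$.
\end{assumption}

\begin{assumption}[D2]
The set $D\subset(-1,1)^d$ is open and convex, has smooth boundary, contains
$[-\frac12,\frac12]^d$, and is invariant under permutations and sign changes of
the coordinates. The strata meeting a fixed neighborhood of $X_*$ are the sets
$\lambda\varepsilon(x+D)$, $x\in\Z^d$, that meet it. A walker that exits in this
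neighborhood is handed to the stratum with the nearest center. The occupation
measure of $\nu^*$ is proportional to $\pi_\varepsilon$.
\end{assumption}

In the plane, $D$ can be any disc of radius in $(1/\sqrt2,1]$. Our last
assumption is used only for the positive results. Its parameter $\vartheta$
measures how much an exit remembers of the entry point.

\begin{assumption}[P]
There are $p>0$ and $\vartheta\in[0,1)$ such that each $Q(\eta,A_x)$ is either
$0$ or at least $p$, and $Q(\eta,\cdot)\ge(1-\vartheta)Q(\eta',\cdot)$ whenever
$\eta,\eta'$ are entry points of the same stratum.
\end{assumption}

\subsection{Main Theorems}

The first theorem says that under (C) the algorithm cannot maintain the
equilibrium profile $e^{-b\cdot x}$. Across a large box, its error per stratum
is at least a negative power of $\log M$.

\begin{theorem}\label{thm:grid}
Fix $h\in(0,1]$ and a homogeneous model satisfying (C). There is $C\ge1$,
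depending only on these, with the following property. Suppose that (H) holds
and that
\[
M\ge C\log(2LN),\qquad N\ge(\log M)^C,\qquad\delta\le(\log M)^{-C}.
\]
Then, for any initial injection measures and any window $I$ of length $N$, with
probability at least $1-M^{-1/5}$ the eigenvector version satisfies
\begin{equation}\label{eq:main}
\max_{x,x'\in\Lambda}\ \frac1N\sum_{n\in I}
\Big(\log\frac{z^n_x}{z^n_{x'}}+b\cdot(x-x')\Big)\ \ge\ \frac L{(\log M)^C}-C.
\end{equation}
\end{theorem}

On the scale of its strata, a small-noise diffusion looks like Brownian motion
with constant drift. We compute $v_1$ and $v_\infty$ for this model, and find
that non-reversibility separates their directions. This gives our main
application.

\begin{theorem}\label{thm:diff}
Assume (D1) and (D2). There is a set $\mathcal N\subset(0,\infty)$, with
finitely many points in each bounded interval, such that for every
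$\lambda\in(0,\infty)\setminus\mathcal N$ and $h\in(0,1]$ there is $C$ with the
following property. If $\varepsilon\le1/C$,
\[
C\log(N/\varepsilon)\le M\le\exp(\varepsilon^{-1/C})
\qquad\text{and}\qquad N\ge(\log M)^C,
\]
then, for any initial injection measures and any window $I$ of length $N$, the
eigenvector version satisfies
\[
\PP\Big(\Err(I)\ge\frac1{\varepsilon(\log M)^C}\Big)\ge1-M^{-1/5}.
\]
\end{theorem}

Every sufficiently small $\lambda$ is allowed. The window may begin after a
burn-in of any length, and the run may start from $\nu^*$.

The last theorem shows that both the eigenvector step and the geometry of the
grid matter. Part (a) is a standard martingale estimate, of the kind used for
weighted ensemble methods \cite{Ari}.

\begin{theorem}\label{thm:pos}
Assume (P).
\begin{enumerate}
\item[(a)] For the basic version started from $\nu^0=\sum_xa^0_x\nu^0_x$, we
have $\E a^n_x=\nu^0Q^n(A_x)$ and
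\[
\operatorname{Var}(a_x^n)\le\big(e^{n/(p(1-\vartheta)M)}-1\big)(\E a_x^n)^2.
\]
\item[(b)] Suppose that the possible transitions between strata are the edges
of a tree, in both directions. There is $C=C(p)$ such that, if
$\vartheta\le1/C$, the eigenvector version with $h=1$ has the following
property from any initial condition. For each $n$ there is an event $\Omega_n$
of probability at least $1-CJ(n+1)e^{-M/C}$ such that, for all $x,x'$,
\[
\E\Big[\one_{\Omega_n}\Big|\log\frac{z^n_x}{z^n_{x'}}
-\log\frac{a^*_x}{a^*_{x'}}\Big|\Big]\le CJ\big(2^{-n}+M^{-1/2}\big).
\]
\end{enumerate}
\end{theorem}

\section{Examples and Scope}\label{sec:examples}

\paragraph{Rotating drifts.}
Let $V$ be a smooth confining potential with minimum $0$, and let
$f=-(\frac12I+S)\nabla V$ with $S$ a constant antisymmetric matrix. Then
$\pi_\varepsilon\propto e^{-V/\varepsilon}$, and (D1) holds at every point
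where $S\nabla V\ne0$. Theorem~\ref{thm:diff} thus applies even to a planar
Ornstein--Uhlenbeck process with an arbitrarily small fixed rotation. Neither
multiple wells nor hidden barriers inside the strata are needed.

\paragraph{Arbitrarily weak memory.}
Given a model satisfying (C), replace $\bar q(y',y)$ by
$(1-s)\bar\varphi(y)+s\bar q(y',y)$ with $0<s\le1$. This preserves
\eqref{eq:equil} and $v_1$, and makes each $v_n$ a polynomial in $s$. Hence (C)
holds for all small $s>0$, while the memory parameter $\vartheta$ is $O(s)$. To
obtain a finite system with $a_x^*\propto e^{-b\cdot x}$, keep a box of strata
and reinject departing walkers according to the equilibrium inflow. Weak memory
therefore suffices on a tree, by Theorem~\ref{thm:pos}(b), but no fixed
positive bound on $\vartheta$ suffices on a grid.

\paragraph{Other estimators.}
A lower bound on $\Err(I)$ also bounds from below the average over $n\in I$ of
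the worst error of the single iterate $z^n$. By the inequality of arithmetic
and geometric means, the time average of some ratio $z^n_x/z^n_{x'}$ is too
large by a factor of at least $e^{\Err(I)}$.

\paragraph{What is not claimed.}
We do not treat ratios of separately time-averaged weights, or step sizes that
decrease to zero as in stochastic approximation. We do not decide whether the
true threshold in $M$ is exponential in $1/\varepsilon$. The results are
asymptotic and the constants are not explicit, so they make no prediction for
the five-stratum experiments of \cite{EM}.

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:coord}--\ref{sec:bias} we assume (C) and (H). The
constants $c,C>0$ depend only on the model and on $h$, and may change from line
to line. Distances in $\Z^d$ are in the supremum norm. The \emph{depth} of a
site in a box is its distance to the complement of the box. Let $\Lambda'$ be
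the set of sites of depth at least $3$ in $\Lambda$. We write $\|\cdot\|$ for
the norms of $L^2(\rho)$ and of $\mathcal H=L^2(\rho)^K$, and we identify
densities with measures.

\subsection{The Iteration in Local Coordinates}\label{sec:coord}

Empirical measures are singular, so we apply one more step of the exit kernel
to them. For a measure $\mu$ on $\Y$, define $S_x\mu\in\mathcal H$ by
\[
(S_x\mu)(k,y)=\int\one_{\{k(y')=k\}}\,q_{x+k}(y',y)\,\mu(dy').
\]
Define $\bar S$ in the same way from $\bar q$. Then $\|S_x\delta_y\|\le1/p$ for
a point mass $\delta_y$, and $\|(S_x-\bar S)\varphi\|\le\delta\|\varphi\|$. Put
\[
s^n_x=S_x\xi^n_x,\qquad\bar s=\bar S\bar\varphi,\qquad
w_x^n=\log z_x^n+b\cdot x,
\]
and let $\varphi_x^n\in[p,1/p]$ be the density of $\nu_x^{n+1}Q$. Note that
$c\le\bar s\le C$. For $x\in\Lambda'$, when the weights involved are positive,
the algorithm reads
\begin{align}
\varphi^n_x&=\sum_{k\in K}e^{b\cdot k}\,e^{w^n_{x-k}-w^n_x}\,s^n_{x-k}(k,\cdot),
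\qquad\int\varphi_x^n\,d\rho=1,\label{eq:phi}\\
s^{n+1}_x&=(1-h)s^n_x+h\big(S_x\varphi^n_x+\zeta^n_x\big).\label{eq:s}
\end{align}
Here $\zeta^n_x=S_x(\hat\xi_x^{n+1}-\varphi^n_x)$ is the sampling noise. Given
the past, it is an average of $M$ independent centered vectors, so
$\E\|\zeta^n_x\|\le1/(p\sqrt M)$.

\subsection{Unstable Frequencies}

For $\theta\in\R^d$ define
\[
B_\theta s=\sum_{k\in K}e^{(b+i\theta)\cdot k}s(k,\cdot),\qquad
P_\theta=B_\theta\bar S .
\]
By \eqref{eq:equil}, $P_0\bar\varphi=\bar\varphi$. Also
$|P_\theta\varphi|\le P_0|\varphi|\le C\|\varphi\|\bar\varphi$ pointwise. Hence
the powers of $P_\theta$ are bounded on $L^2(\rho)$, uniformly in $\theta$.

For complex $|t|<1$ let $\sigma=\sigma(t)=ht/(1-(1-h)t)$, so that
$|\sigma|\le|t|$. For a function $g$ to be chosen below, put
\[
F(t,\theta)=\int(I-\sigma P_\theta)^{-1}(P_\theta-I)\bar\varphi\,d\rho,\qquad
H(t,\theta)=\int(I-\sigma P_\theta)^{-1}g\,d\rho .
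\]
These functions are analytic in $t$ and jointly continuous. A zero of $F$
describes a wave that the linearized algorithm multiplies by $1/t$ in each
iteration. The function $H$ measures whether noise in the direction $g$ excites
that wave.

By \eqref{eq:back},
$\int P^n_\theta\bar\varphi\,d\rho=\E e^{i\theta\cdot(k_1+\dots+k_n)}$.
Therefore $F=\sum_{n\ge0}\sigma^nF_n(\theta)$, where
\begin{equation}\label{eq:Fn}
F_n(\theta)=\E\big[e^{i\theta\cdot(k_1+\dots+k_n)}
(e^{i\theta\cdot k_{n+1}}-1)\big]
=i\theta\cdot v_{n+1}+O\big((n+1)|\theta|^2\big).
\end{equation}
Since $k_1$ equals each unit vector with positive probability,
\begin{equation}\label{eq:F0}
|F_0(\theta)|\ge\E\big[1-\cos(\theta\cdot k_1)\big]\ge c|\theta|^2
\qquad\text{on }[-\pi,\pi]^d.
\end{equation}

\begin{lemma}\label{lem:zero}
There are an open set $U\subset(-\pi,\pi)^d$, $U\neq\emptyset$, and a real
function $g$ with $|g|\le1$ and $\int g\,d\rho=0$, such that for every
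$\theta\in U$ some $t(\theta)$ satisfies
\[
|t(\theta)|\le\tfrac1{16},\qquad F(t(\theta),\theta)=0,\qquad
|H(t(\theta),\theta)|\ge c.
\]
\end{lemma}

\begin{proof}
By (C), some vector $\theta_1$ is orthogonal to $v_1$ but not to every $v_n$.
By \eqref{eq:Fn}, as $a\downarrow0$,
\[
\frac{F(t,a\theta_1)}{ia}\longrightarrow
\sum_{n\ge0}\sigma(t)^n\,\theta_1\cdot v_{n+1}
\]
locally uniformly in $|t|<1$. The limit vanishes at $t=0$ and is not
identically zero. By Hurwitz's theorem, for some small $\theta_0=a\theta_1$ the
function $F(\cdot,\theta_0)$ has a zero $t_0$ with $|t_0|<1/16$. By
\eqref{eq:F0}, $t_0\ne0$.

Suppose that $H(t_0,\theta_0)=0$ for every admissible $g$. Then the nonzero
bounded functional
$\varphi\mapsto\int(I-\sigma(t_0)P_{\theta_0})^{-1}\varphi\,d\rho$ vanishes on
all functions of mean zero. It therefore equals $c_0\int\varphi\,d\rho$ for
some $c_0\ne0$. Applying it to $(I-\sigma(t_0)P_{\theta_0})\varphi$ gives
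\[
\int\varphi\,d\rho=c_0\int\varphi\,
\big(1-\sigma(t_0)e^{(b+i\theta_0)\cdot k}\big)\,d\rho
\qquad\text{for all }\varphi .
\]
So $e^{(b+i\theta_0)\cdot k}$ does not depend on $k\in K$. Comparing moduli at
opposite unit vectors gives $b=0$, contrary to (C). Hence we can fix $g$ with
$H(t_0,\theta_0)\ne0$. Hurwitz's theorem and continuity now give the claim on a
neighborhood $U$ of $\theta_0$.
\end{proof}

We also need a circle on which $F$ is not too small. For an integer $R\ge2$,
let $\Theta_R$ be the set of $R^d$ frequencies
$\frac{2\pi}R(\Z+\frac12)^d$, taken modulo $2\pi$.

\begin{lemma}\label{lem:circle}
For each $R\ge2$ there is $t_*\in[\frac18,\frac14]$ such that
$|F(t,\theta)|\ge R^{-C}$ whenever $|t|=t_*$ and $\theta\in\Theta_R$.
\end{lemma}

\begin{proof}
Choose $n_0$ so that $v_1,\dots,v_{n_0+1}$ span the same space as the whole
bounded sequence $(v_n)$. Then
$|\theta\cdot v_n|\le C\max_{j\le n_0}|\theta\cdot v_{j+1}|$ for all $n$. For
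$0\ne\theta\in[-\pi,\pi]^d$, put $F_*(\theta)=\max_{j\le n_0}|F_j(\theta)|$. By
\eqref{eq:Fn} and \eqref{eq:F0},
\[
F_*(\theta)\ge c|\theta|^2,\qquad|F_n(\theta)|\le C(n+1)F_*(\theta).
\]
So the functions $F(\cdot,\theta)/F_*(\theta)$ are locally uniformly bounded on
the unit disc. None of their limits is zero, since one of the first $n_0+1$
coefficients in powers of $\sigma$ has modulus one. Each is therefore bounded
by $C$ on $|t|\le\frac78$, and has modulus at least $c$ somewhere in
$|t|\le\frac18$.

By Jensen's formula, each has at most $C$ zeros $t_j$ in $|t|\le\frac12$.
Divide it by $\prod_j(t-t_j)$. The quotient is bounded by $C$, by the maximum
principle. It has no zeros in $|t|\le\frac12$, and has modulus at least $c$
somewhere in $|t|\le\frac18$. Harnack's inequality for the logarithm of its
modulus gives
\[
|F(t,\theta)|\ge c|\theta|^2\prod_j|t-t_j|\qquad\text{for }|t|\le\tfrac14 .
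\]
The frequencies in $\Theta_R$ satisfy $|\theta|\ge\pi/R$, and together they
contribute at most $CR^d$ zeros. Choose $t_*$ at distance at least $cR^{-d}$
from the moduli of all these zeros.
\end{proof}

\subsection{The Algorithm Cannot Stay Near Equilibrium}

Fix an integer $\ell$ such that $U$ contains a cube of side $2\pi/\ell$. Put
\[
T=\lceil\log M\rceil,\qquad R=\ell T^3,\qquad\gamma=R^{-C_0},\qquad
\tau=M^{-3/4},
\]
where the constant $C_0\ge1$ is chosen in Lemma~\ref{lem:rigid}. A \emph{block}
consists of a box $\mathcal B\subset\Lambda'$ of side $R$ and $T+1$ consecutive
times. It is \emph{calm} if, at each of these times, the weights in
$\mathcal B$ are positive and
\[
\|s^n_x-\bar s\|\le\gamma,\qquad|w^n_x-w^n_{x'}|\le\gamma
\qquad\text{for all }x,x'\in\mathcal B.
\]

\begin{proposition}\label{prop:calm}
If $M$ is sufficiently large and $\delta\le\gamma$, then each block is calm
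with probability at most $1/M$.
\end{proposition}

There are two difficulties. The nonlinear terms in a calm block can be far
larger than the noise. In addition, the eigenvector step lets the unknown
exterior act on the whole block at once. We handle both by comparing many runs
of the algorithm. We show that a calm run can be identified from rounded values
of its weights near the boundary of $\mathcal B$. There are too few such values
to distinguish more than a small fraction of the runs.

Relabel the times of the block as $0,\dots,T$, and condition on the history up
to the computation of $z^0$ and $\nu^1$. Normalize $w^n$ to vanish at a fixed
corner of $\mathcal B$. Call the sites of depth at most $2T+5$ in $\mathcal B$
the \emph{layer}. Let $\Sigma$ be the set of sites of
$\mathcal B\cap\ell\Z^d$ outside the layer, so that $|\Sigma|\ge cR^d$.

Let $\mathcal A$ be the set of vectors $\alpha$ supported on $\Sigma$ whose
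entries are multiples of $M^{-5/8}$ in $[0,M^{-1/2}]$. For
$\alpha\in\mathcal A$, \emph{run $\alpha$} draws the exits of iteration $1$
from $\varphi^0_x+\alpha_xg$ instead of $\varphi^0_x$, and otherwise follows
the algorithm. Its noise $\zeta$ is centered at the density actually used. For
large $M$, all sampling densities in $\mathcal B$ lie in $[p/2,2/p]$.

\begin{lemma}\label{lem:couple}
For large $M$, the runs can be coupled so that the following holds with
probability at least $1-\exp(-M^{1/10})$. For any two runs, any
$x\in\mathcal B$ and any $0\le n<T$, their sampling densities
$\varphi,\varphi'$ and noises $\zeta,\zeta'$ at $(n,x)$ satisfy
\begin{equation}\label{eq:noise}
\|\zeta-\zeta'\|\le M^{-1/10}\|\varphi-\varphi'\|+\tau .
\end{equation}
\end{lemma}

\begin{proof}
Give each walker in the block an independent sequence of independent pairs
$(y_j,\upsilon_j)$, with $y_j\sim\rho$ and $\upsilon_j$ uniform on $[0,2/p]$.
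In a run with sampling density $\varphi$, let its exit be the first $y_j$ with
$\upsilon_j\le\varphi(y_j)$. Given the past of all runs, the exits of this
walker in two runs differ with probability at most
$\int|\varphi-\varphi'|\,d\rho\le a$, where $a=\|\varphi-\varphi'\|$.

Thus $\zeta-\zeta'$ is conditionally an average of $M$ independent centered
vectors, with norms at most $C$ and second moments at most $Ca$. Bernstein's
inequality in Hilbert space \cite{Pin} states that such an average satisfies
\[
\PP(\|\zeta-\zeta'\|>u)\le2\exp\big(-cMu^2/(a+u)\big).
\]
For $u=M^{-1/10}a+\tau$, this is at most $2\exp(-cM^{3/20})$. The number of
choices of two runs, a site and a time is at most $\exp((\log M)^C)$, so a
union bound finishes the proof.
\end{proof}

The \emph{record} of a calm run is the list of integers
$\lfloor w^n_x/\tau\rfloor$, for $x$ in the layer and $0\le n\le T$.

\begin{lemma}\label{lem:rigid}
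There is $C_0$ such that, for large $M$ and $\delta\le\gamma$, on the event of
Lemma~\ref{lem:couple}, distinct calm runs have distinct records.
\end{lemma}

\begin{proof}
Suppose that runs $\alpha$ and $\alpha'$ are calm and have the same record. Put
$\beta=\alpha-\alpha'$. Let $u$ and $\omega$ be the differences of their fields
$s$ and $w$. Then $u^0=0$, and $|\omega^n_x|\le\tau$ in the layer. The
constants below do not depend on $C_0$.

\emph{Step 1: linearization.} Define
\[
\mathcal L^n_x=\sum_{k\in K}e^{b\cdot k}
\big(u^n_{x-k}(k,\cdot)+(\omega^n_{x-k}-\omega^n_x)\,\bar s(k,\cdot)\big).
\]
If $|a|,|a'|,\|s-\bar s\|,\|s'-\bar s\|\le\gamma$, then
\[
e^as-e^{a'}s'=(s-s')+(a-a')\bar s+O\big(\gamma\|s-s'\|+\gamma|a-a'|\big).
\]
Subtract \eqref{eq:phi} and \eqref{eq:s} for the two runs, and use
\eqref{eq:noise} together with $\delta,M^{-1/10}\le\gamma$. At depth at least
$2$ and for $0\le n<T$, we obtain
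\begin{equation}\label{eq:lin}
u^{n+1}_x=(1-h)u^n_x+h\bar S\big(\mathcal L^n_x+\one_{\{n=0\}}\beta_xg\big)
+r^n_x,\qquad\int\mathcal L^n_x\,d\rho=\tilde r^n_x,
\end{equation}
where
\begin{equation}\label{eq:rem}
\|r^n_x\|+|\tilde r^n_x|\le C\gamma\Big(\one_{\{n=0\}}|\beta_x|
+\sum_{|x'-x|\le1}\big(\|u^n_{x'}\|+|\omega^n_{x'}|\big)\Big)+\tau .
\end{equation}

\emph{Step 2: the middle of the layer.} Consider the operator
$(\mathcal Ku)_x=\bar S\sum_ke^{b\cdot k}u_{x-k}(k,\cdot)$ on fields over
$\Z^d$. It has range one, preserves positivity, and fixes the constant field
$\bar s$. It also satisfies $|\mathcal Ku|\le C\sup_x\|u_x\|\,\bar s$
pointwise. Its powers are therefore uniformly bounded in the norm
$\sup_x\|u_x\|$, and so are the powers of $(1-h)I+h\mathcal K$.

Let $m_n$ be the maximum of $\|u^n_x\|$ over sites with depth in
$[n+1,2T+5-n]$. In the layer, $\beta=0$ and $|\omega|\le\tau$. Duhamel's
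formula for \eqref{eq:lin} thus gives $m_n\le C\sum_{j<n}(\gamma m_j+\tau)$.
Since $\gamma T\le1$, we get $m_n\le CT\tau$ for $n\le T$. In particular,
$\|u^n_x\|\le CT\tau$ at depths $T+1,\dots,T+5$ for all $n\le T$.

\emph{Step 3: cutting off.} Redefine $u^n_x$ and $\omega^n_x$ to be zero
outside $\mathcal B$, at depth at most $T+2$, and for $n\ge T$. Redefine
$\mathcal L$ accordingly, and define $r,\tilde r$ so that \eqref{eq:lin} holds
for all $x\in\Z^d$ and $n\ge0$. The remainders vanish for $n\ge T$, outside
$\mathcal B$, and at depth at most $T+1$. By Step 2 they are $O(T\tau)$ at
depths $T+2$ and $T+3$. At greater depths \eqref{eq:rem} still holds, except
for an additional term of norm at most $2$ when $n=T-1$.

Take $t_*$ from Lemma~\ref{lem:circle}, and write
$\tn u^2=\sum_{n,x}t_*^{2n}\|u^n_x\|^2$, with the same notation for the other
fields. Put $\mathcal E=\tn r+\tn{\tilde r}$, and let $\|\beta\|$ be the
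Euclidean norm. Since $t_*^T\le\tau$,
\begin{equation}\label{eq:E}
\mathcal E\le C\gamma\big(\tn u+\tn\omega+\|\beta\|\big)+R^C\tau .
\end{equation}

\emph{Step 4: Fourier transform.} Put
$\hat u(t,\theta)=\sum_{n,x}t^ne^{i\theta\cdot x}u^n_x$, and similarly for the
other fields, with $\hat\beta(\theta)=\sum_xe^{i\theta\cdot x}\beta_x$. All
fields are supported in $\mathcal B$. By Parseval's identity, $\tn u^2$ is the
average of $\|\hat u\|^2$ over $|t|=t_*$ and $\theta\in\Theta_R$. The equations
become
\[
\hat u=\sigma\big(\bar S(\hat{\mathcal L}+\hat\beta g)+\hat r/h\big),\qquad
\hat{\mathcal L}=B_\theta\hat u+\hat\omega\,(P_\theta-I)\bar\varphi,\qquad
\int\hat{\mathcal L}\,d\rho=\hat{\tilde r}.
\]
The first two give
\[
\hat{\mathcal L}+\hat\beta g=(I-\sigma P_\theta)^{-1}
\big(\hat\beta g+\hat\omega(P_\theta-I)\bar\varphi+\sigma B_\theta\hat r/h\big).
\]
Integrate this identity against $\rho$, and also substitute it into the formula
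for $\hat u$. For $|t|\le\frac14$ we find
\begin{equation}\label{eq:FH}
|F\hat\omega+H\hat\beta|\le C\big(\|\hat r\|+|\hat{\tilde r}|\big),\qquad
\|\hat u\|\le C\big(|\hat\omega|+|\hat\beta|+\|\hat r\|\big).
\end{equation}
On the circle $|t|=t_*$, Lemma~\ref{lem:circle} now yields
\begin{equation}\label{eq:apriori}
\tn u+\tn\omega\le R^C\big(\|\beta\|+\mathcal E\big).
\end{equation}

Next evaluate \eqref{eq:FH} at the zero $t(\theta)$ of Lemma~\ref{lem:zero}.
Since $|t(\theta)|\le t_*/2$, the Cauchy--Schwarz inequality bounds
$|\hat\beta(\theta)|^2$, for $\theta\in U$, by $C$ times the average of
$\|\hat r\|^2+|\hat{\tilde r}|^2$ over $|t|=t_*$. The function $\hat\beta$ has
period $2\pi/\ell$ in each coordinate, because $\beta$ is supported on
$\ell\Z^d$. The set $\Theta_R$ is invariant under these periods, and $U$
contains a full period cell. Therefore
\begin{equation}\label{eq:beta}
\ell^{-d}\|\beta\|^2\le R^{-d}\sum_{\theta\in\Theta_R\cap U}
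|\hat\beta(\theta)|^2\le C\mathcal E^2 .
\end{equation}

Combining \eqref{eq:E}, \eqref{eq:apriori} and \eqref{eq:beta} gives
$\mathcal E\le\gamma R^C\mathcal E+R^C\tau$. Choose $C_0$ so that
$\gamma R^C\le\frac12$. Then $\|\beta\|\le R^CM^{-3/4}$, which is less than
$M^{-5/8}$ for large $M$. Hence $\alpha=\alpha'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:calm}]
The layer has at most $CTR^{d-1}$ sites, and $|w^n_x|\le1$ in a calm run. So
there are at most $M^{CT^2R^{d-1}}$ records. Since $R=\ell T^3$, this is at
most $M^{|\Sigma|/16}$ for large $M$. On the other hand,
$|\mathcal A|\ge M^{|\Sigma|/8}$. Write $\PP_\alpha$ for the law of run
$\alpha$. Lemmas~\ref{lem:couple} and \ref{lem:rigid} give
\[
\frac1{|\mathcal A|}\sum_{\alpha\in\mathcal A}\PP_\alpha(\text{calm})
\le M^{-|\Sigma|/16}+\exp(-M^{1/10}).
\]
The law $\PP_0$ of the actual algorithm differs from $\PP_\alpha$ only in the
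sampling of iteration $1$, and
\[
\E_\alpha\Big(\frac{d\PP_0}{d\PP_\alpha}\Big)^2
=\prod_{x\in\Sigma}\Big(1+\int\frac{\alpha_x^2g^2}{\varphi^0_x+\alpha_xg}\,
d\rho\Big)^M\le e^{C|\Sigma|}.
\]
By Cauchy--Schwarz,
$\PP_0(\text{calm})^2\le e^{C|\Sigma|}\PP_\alpha(\text{calm})$ for every
$\alpha$. Average over $\alpha$ and use $cR^d\le|\Sigma|\le R^d$. For large $M$
this gives $\PP_0(\text{calm})^2\le M^{-2}$.
\end{proof}

\subsection{From Fluctuations to Bias}\label{sec:bias}

Equations \eqref{eq:phi} and \eqref{eq:s} take arithmetic means. On a
logarithmic scale, every fluctuation therefore produces a gain, by Jensen's
inequality. We show that the total gain in the box must be balanced by a
difference between the weights on opposite faces.

Fix the window $I$. Let $\Omega$ be the event that, in every iteration of $I$
and in the next one, at least a fraction $p^2/2$ of the walkers from $x$ enter
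$x+k$, for all $x\in\Lambda$ and $k\in K$. Each walker does so with conditional
probability at least $p^2$. By Chernoff's bound and $M\ge C\log(2LN)$,
\begin{equation}\label{eq:Omega}
\PP(\Omega^c)\le3^dL^d(N+1)e^{-p^2M/8}\le1/M .
\end{equation}

The next two lemmas are deterministic. They concern an outcome in $\Omega$ for
which $z^n_x>0$ for all $(n,x)\in I\times\Lambda$. For such an outcome,
$G^n_{x,x+k}\ge c$. Hence $c\le s^n_x\le C$ and $z^n_{x+k}\ge cz^n_x$. It
follows that
\[
\psi^n_x=\log(s^n_x/\bar s)
\]
and the differences of $w^n$ between adjacent sites are bounded by $C$.

In this subsection, let $(Y_0,Y_1,Y_2)$ be the \emph{stationary} chain with
kernel $\check P$. Write $\mathsf E$ for expectation over this chain alone. For
$(n,x)\in I\times\Lambda'$, define the \emph{defect}
\[
\Delta^n_x=\psi^{n+1}_x(k_1,Y_0)-\psi^n_{x-k_2}(k_2,Y_1)+w^n_x-w^n_{x-k_2}.
\]
Let $\bar w_x=N^{-1}\sum_{n\in I}w^n_x$. Then
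$\mathcal O=\max_\Lambda\bar w-\min_\Lambda\bar w$ is the left side of
\eqref{eq:main}.

\begin{lemma}\label{lem:jensen}
With sums over $I\times\Lambda'$,
\[
\frac1{NL^d}\sum_{n,x}\mathsf E(\Delta^n_x)^2\le
C\Big(\frac{1+\mathcal O}L+\frac1N+\delta
+\frac1{NL^d}\sum_{n,x}\|\zeta^n_x\|\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:back}, given $(Y_0,Y_1)$, the probability that $k_2=k$ is
$e^{b\cdot k}\bar s(k,Y_1)/\bar\varphi(Y_1)$. So \eqref{eq:phi} says that
\[
\mathsf E\big[\exp\big(\psi^n_{x-k_2}(k_2,Y_1)+w^n_{x-k_2}-w^n_x\big)
\,\big|\,Y_0,Y_1\big]=\frac{\varphi^n_x(Y_1)}{\bar\varphi(Y_1)}.
\]
Given $(Y_0,k_1)$, the density of $Y_1$ is
$\one_{\{k(y')=k_1\}}\bar\varphi(y')\bar q(y',Y_0)/\bar s(k_1,Y_0)$. Hence
\[
\mathsf E\big[e^{-\Delta^n_x}\,\big|\,Y_0,k_1\big]
=\frac{(\bar S\varphi^n_x)(k_1,Y_0)}{s^{n+1}_x(k_1,Y_0)}.
\]
Divide \eqref{eq:s} by $s^{n+1}_x$, evaluate at $(k_1,Y_0)$, and apply
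$\mathsf E$. This gives
\[
1=(1-h)\,\mathsf Ee^{(\psi^n_x-\psi^{n+1}_x)(k_1,Y_0)}
+h\,\mathsf Ee^{-\Delta^n_x}+O\big(\delta+\|\zeta^n_x\|\big).
\]
On any bounded interval, $e^a\ge1+a+ca^2$. With
$\Psi^n_x=\mathsf E\psi^n_x(k_1,Y_0)$, we obtain
\begin{align*}
c\,\mathsf E(\Delta^n_x)^2\le{}&(\Psi^{n+1}_x-\Psi^n_x)
+h\big(\Psi^n_x-\mathsf E\psi^n_{x-k_2}(k_2,Y_1)\big)\\
&+h\,\mathsf E\big(w^n_x-w^n_{x-k_2}\big)+C\big(\delta+\|\zeta^n_x\|\big).
\end{align*}
Sum over $n$ and $x$. The first term telescopes in $n$ and contributes
$O(L^d)$. By stationarity, $(k_2,Y_1)$ has the law of $(k_1,Y_0)$. So the
second term telescopes in $x$ and contributes $O(NL^{d-1})$. The third
contributes
$hN\sum_x\mathsf E(\bar w_x-\bar w_{x-k_2})\le CNL^{d-1}\mathcal O$.
\end{proof}

\begin{lemma}\label{lem:defect}
Suppose that $\mathsf E(\Delta^j_{x'})^2\le a^2$ for $n-2\le j\le n$ and
$|x'-x|\le2$, where all these pairs lie in $I\times\Lambda'$. Then
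$\|s^n_x-\bar s\|\le Ca$, and $|w^n_x-w^n_{x-k}|\le Ca$ for all $k\in K$.
\end{lemma}

\begin{proof}
The law of $(Y_0,Y_1,k_2)$ is bounded above and below by constant multiples of
the product of $\rho\otimes\rho$ with the uniform law on $K$. We may therefore
compute $L^2$ norms with this product measure. Below, ``close'' means within
$Ca$ in $L^2$.

Only the first term of $\Delta^j_{x'}$ depends on $Y_0$. Subtracting the
average over $Y_0$ shows that $\psi^{j+1}_{x'}(k,\cdot)$ is close to a constant
for each $k$. This holds for all $j$ and $x'$ in the statement.

Now let $j\in\{n-1,n\}$ and $|x'-x|\le1$, and fix a value of $k_2$. By the
previous paragraph, the second term of $\Delta^j_{x'}$ is close to a constant.
The last two terms are constant. So $\psi^{j+1}_{x'}$ is close to a single
constant on all of $K\times\Y$. Since $\psi$ is bounded and
\[
\sum_k\int\bar s(k,\cdot)\,e^{\psi^{j+1}_{x'}(k,\cdot)}\,d\rho
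=1=\sum_k\int\bar s(k,\cdot)\,d\rho,
\]
that constant is $O(a)$. Thus $\|\psi^{j+1}_{x'}\|\le Ca$, which gives the
first claim. The first two terms of $\Delta^n_x$ are now close to zero, which
gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
We may assume that $L\ge(\log M)^C$, since otherwise the right side of
\eqref{eq:main} is negative. For large $C$, the hypotheses then ensure that $M$
is large, that $\delta\le\gamma$, and that $L,N\ge10R$.

Enlarge each block by two sites in every direction and by the two preceding
times. Fix a family of at least $cNL^d/(TR^d)$ blocks whose enlargements are
disjoint subsets of $I\times\Lambda'$. By Proposition~\ref{prop:calm} and
Markov's inequality, at least half of these blocks fail to be calm, except with
probability $2/M$. Markov's inequality also gives
$\sum_{n,x}\|\zeta^n_x\|\le NL^dM^{-1/4}$, except with probability
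$M^{-1/4}/p$. By \eqref{eq:Omega}, these two events and $\Omega$ hold together
with probability at least $1-M^{-1/5}$.

Consider such an outcome. If a weight vanishes in $I\times\Lambda$, then
\eqref{eq:main} holds by convention. Otherwise, by Lemma~\ref{lem:defect}, the
enlargement of each block that is not calm contains a pair $(n,x)$ with
$\mathsf E(\Delta^n_x)^2\ge c\gamma^2/R^2$. Lemma~\ref{lem:jensen} gives
\[
\frac{c\gamma^2}{TR^{d+2}}\le\frac{1+\mathcal O}L+\frac1N+\delta+M^{-1/4}.
\]
The left side is at least a fixed negative power of $\log M$. If the constant
in the theorem is large enough, the last three terms sum to at most half of the
left side. This proves \eqref{eq:main}.
\end{proof}

\subsection{Small-Noise Diffusions}

Measure length in units of $\lambda\varepsilon$ and time in units of
$\lambda^2\varepsilon$. The grid strata become $x+D$, and \eqref{eq:sde}
becomes
\[
dZ=\lambda f(\lambda\varepsilon Z)\,dt+dW .
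\]
Take $E=[-\frac12,\frac12]^d$. Write a point of $\partial D$ as $k+\eta$, where
$k$ is the nearest lattice point. Ties have surface measure zero, by convexity.
Let $\rho$ be normalized surface measure in these coordinates, and let $K$ be
the set of values of $k$ that have positive measure. By (D2), $K$ is a subset
of $\{-1,0,1\}^d$ containing the unit vectors.

We use a standard consequence of the Schauder estimates and Hopf's lemma
\cite{GT}, applied to the Green function. Brownian motion with a smooth drift,
started in the compact set $E\subset D$, has an exit density on $\partial D$
that is bounded above and below. The bounds depend only on $D$ and on a $C^2$
bound for the drift. In particular, for fixed $\lambda$, they are uniform in
small $\varepsilon$ near $X_*$.

Put $f_*=f(X_*)$, $V_*'=\nabla V(X_*)$ and $b=\lambda V_*'$. Let $\bar q$ be
the exit density for the constant drift $\lambda f_*$.

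\begin{lemma}\label{lem:bm}
For every $\lambda>0$ there is a probability density $\bar\varphi$ satisfying
\eqref{eq:equil}. This model satisfies (C), except for finitely many $\lambda$
in each bounded interval.
\end{lemma}

\begin{proof}
Let $f^\dagger=f_*+V_*'$, and let $\tilde q$ be the exit density for the
constant drift $\lambda f^\dagger$. By (D1),
$\lambda f_*\cdot b+\frac12|b|^2=0$. Girsanov's formula therefore reduces to
\[
\tilde q(y',y)=\bar q(y',y)\,e^{b\cdot(k(y)+\eta(y)-\eta(y'))}.
\]
Let $\tilde\varphi$ be the invariant density of $\tilde q$, and write
$\tilde\E_\lambda$ for expectation in this stationary exit process. Direct
substitution shows that $\bar\varphi\propto\tilde\varphi\,e^{-b\cdot(k+\eta)}$
solves \eqref{eq:equil}. It also shows that $\check P$ is the time reversal of
$\tilde q$, and so has invariant law $\tilde\varphi\rho$. When
$Y_0\sim\bar\varphi\rho$, the law of $Y_1$ is $\bar\varphi e^{b\cdot k}\rho$.
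Hence
\[
v_1=\frac{\tilde\E_\lambda[k\,e^{-b\cdot\eta}]}
{\tilde\E_\lambda[e^{-b\cdot\eta}]},\qquad v_\infty=\tilde\E_\lambda[k].
\]
In stationarity, consecutive entry points have the same mean. So
$\tilde\E_\lambda[k]$ is the mean displacement during one visit to a stratum.
By optional stopping, it is a positive multiple of $f^\dagger$.

By (D1), we can choose a vector $\mathbf n$ with $\mathbf n\cdot f^\dagger=0$
and $\mathbf n\cdot V_*'\ne0$. Then $\mathbf n\cdot v_\infty=0$ and
$v_\infty\ne0$. So (C) holds whenever $\mathbf n\cdot v_1\ne0$, that is,
whenever
\[
\chi(\lambda)=\tilde\E_\lambda\big[(\mathbf n\cdot k)
(e^{-\lambda V_*'\cdot\eta}-1)\big]\ne0 .
\]

The function $\chi$ is real analytic on $\R$. Indeed, let $\tau_D$ be the exit
time from $D$. The kernel $\tilde q$ is obtained from driftless Brownian motion
with the weight
\[
\exp\big(\lambda f^\dagger\cdot(Z_{\tau_D}-Z_0)
-\tfrac12\lambda^2|f^\dagger|^2\tau_D\big).
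\]
The time $\tau_D$ has an exponential moment, uniformly in the starting point.
So this kernel, as an operator on bounded functions, is holomorphic in
$\lambda$ near the real axis. For real $\lambda$, its eigenvalue $1$ is simple
and isolated by Doeblin's theorem. The corresponding spectral projection is
therefore analytic \cite{Kato}.

At $\lambda=0$, the law of $(k,\eta)$ has the symmetries of $D$. Hence
$\tilde\E_0[k\eta^{\mathsf T}]=-\varsigma I$, where
$\varsigma=-\tilde\E_0[k^{(1)}\eta^{(1)}]$ and the superscript denotes the
first coordinate. Since $\partial D\subset[-1,1]^d$, we have
$k^{(1)}\eta^{(1)}\le0$. The inequality is strict when
$\frac12<|k^{(1)}+\eta^{(1)}|<1$, which has positive probability. So
$\varsigma>0$, and
\[
\chi'(0)=\varsigma\,\mathbf n\cdot V_*'\ne0 .
\]
Thus $\chi$ has finitely many zeros in each bounded interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
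Let $\mathcal N$ be the exceptional set of Lemma~\ref{lem:bm}, and fix
$\lambda\notin\mathcal N$. Let $C_1$ be the constant of Theorem~\ref{thm:grid}.
Other constants may now depend on $f$, $V$, $D$ and $\lambda$. Let $\Lambda$ be
a box of side
\[
L=\big\lfloor\varepsilon^{-1}(\log M)^{-3C_1}\big\rfloor
\]
containing the site nearest to $X_*/(\lambda\varepsilon)$. For large $M$, these
strata and their neighbors lie in the neighborhoods of (D1) and (D2).

On these strata the rescaled drift differs from $\lambda f_*$ by
$O(\varepsilon L)$. By Girsanov's formula and Pinsker's inequality, the exit
densities differ from $\bar q$ by $O(\varepsilon L)$ in $L^1(\rho)$. They are
uniformly bounded, so (H) holds with
\[
\delta=C(\varepsilon L)^{1/2}\le(\log M)^{-C_1}.
\]

Next we identify the true weights. The cell $x+E$ meets only the strata $x'$
with $|x'-x|\le1$. Their weights are comparable to $a^*_x$, because unit steps
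have probability bounded below. The mean rescaled time spent in the cell during
one visit to any of these strata is at most $C$. For stratum $x$ it is also at
least $c$. By (D2), $a_x^*$ is therefore comparable to the
$\pi_\varepsilon$-mass of its cell, up to a factor independent of $x$. By (D1)
and Taylor's formula,
\[
\log\frac{a^*_x}{a^*_{x'}}=-b\cdot(x-x')
+O\big(\varepsilon L^2+\varepsilon^{-1/2}\big)
\qquad\text{for }x,x'\in\Lambda .
\]
Theorem~\ref{thm:grid} now gives, with probability at least $1-M^{-1/5}$,
\[
\Err(I)\ge L(\log M)^{-C_1}-C\big(L(\log M)^{-3C_1}+\varepsilon^{-1/2}\big).
\]
The right side is at least $\varepsilon^{-1}(\log M)^{-5C_1}$ when $M$ is large
and $(\log M)^{10C_1}\le1/\varepsilon$. These two conditions, and the
conditions on $M$ and $N$ in Theorem~\ref{thm:grid}, follow from the hypotheses
once the constant in Theorem~\ref{thm:diff} is large enough.
\end{proof}

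\subsection{The Basic Version and Trees of Strata}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
(a) Fix $n$ and $x$. Put $g_j=Q^{n-j}\one_{A_x}$ and
$Z_j=\sum_{x'}a^j_{x'}\nu^j_{x'}(g_j)$. Then $(Z_j)_{j\le n}$ is a martingale
with $Z_0=\nu^0Q^n(A_x)$ and $Z_n=a^n_x$.

By (P), the infimum of $g_{j+1}$ on any entry set is at least $1-\vartheta$
times its supremum there. Each stratum accessible from $x'$ is entered with
probability at least $p$. So the value of $g_{j+1}$ at the exit of a walker
from $x'$ is at most $1/(p(1-\vartheta))$ times its conditional mean
$\nu^j_{x'}(g_j)$. Consequently
\[
\operatorname{Var}(Z_{j+1}\mid\text{past})\le
\frac1{p(1-\vartheta)M}\sum_{x'}\big(a^j_{x'}\nu^j_{x'}(g_j)\big)^2
\le\frac{Z_j^2}{p(1-\vartheta)M}.
\]
Induction on $j$ gives the claim.

(b) Constants now depend only on $p$. Each stratum has at most $1/p$ neighbors.
Let $\Omega_n$ be the event that all entries of $G^0,\dots,G^n$ along edges of
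the tree are at least $p/2$. Chernoff's bound gives the stated probability. Put
$\xi^*_x=\nu_x^*Q$ and
\[
d_n=\max_x\ \sup_{|g|\le1}\E\big[\one_{\Omega_n}|(\xi^n_x-\xi^*_x)(g)|\big].
\]
An irreducible chain on a tree satisfies detailed balance. On $\Omega_n$ we
therefore have $z^n_{x'}/z^n_x=G^n_{xx'}/G^n_{x'x}$ for neighbors $x\sim x'$,
and
\[
\nu^{n+1}_x(g)=\sum_{x'\sim x}\frac{\xi^n_x(A_{x'})}{\xi^n_{x'}(A_x)}\,
\xi^n_{x'}(g\one_{A_x}).
\]
The same formula holds in equilibrium. The denominators are at least $p/2$, so
\[
\E\big[\one_{\Omega_n}|(\nu^{n+1}_x-\nu^*_x)(g)|\big]\le Cd_n
\qquad\text{for }|g|\le1 .
\]
By (P), $Qg$ oscillates by at most $2\vartheta$ on each entry set. Adding the
sampling error gives $d_{n+1}\le2\vartheta Cd_n+M^{-1/2}$. If
$2\vartheta C\le\frac12$, then $d_n\le2^{1-n}+2M^{-1/2}$. On $\Omega_n$, the
expected error in the log-ratio across one edge is at most $Cd_n$. Summing
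along the path from $x$ to $x'$ proves the claim.
\end{proof}

\end{document}
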